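\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\mypara}[1]{{\smallskip \noindent \bf #1}\hspace{0.1in}}
\allowdisplaybreaks

\begin{document}

\title{A Short Regret Analysis for\\ Federated Multi-armed Bandits with Personalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the regret bound of \textsc{PF-UCB}, the main theorem of Shi, Shen and Yang (2021). One tail inequality and one count of pulls replace the five lemmas of the original analysis. The published statement cannot be proved word for word, and two counterexamples show why. First, the bound must account for the time a client keeps her optimal arm active. Second, the reported sample means are biased, which can make the regret nearly linear when the number of clients is of order $\log T$. With the first point corrected, we prove the published inequality, with its constants and for every horizon and schedule, when clients report only their global exploration averages. For the unchanged algorithm, we prove it with an explicit factor on two of its terms, and with no such factor for each fixed instance, each schedule proposed in that paper, and all large horizons.
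\end{abstract}

\section{Introduction}

In a personalized federated multi-armed bandit (PF-MAB), each client values an arm by a mixture of her own mean reward and the average over all clients. She observes only her own rewards, so the rest must be learned through a server. \citet{shi} introduced this model and an elimination algorithm for it, \textsc{PF-UCB}. Their main result, Theorem~2 of that paper, is an explicit regret bound valid for a general exploration schedule. It gives $O(\log T)$ regret at every degree of personalization.

Their proof builds a two-sided confidence interval for each arm in an auxiliary system without elimination. It then bounds the elimination times and treats exploration, exploitation and communication in separate lemmas, with a second concentration estimate for exploitation. However, every decision of the algorithm is a comparison of two arms. It therefore suffices to control one quantity in one direction: the overestimate of a suboptimal arm relative to the optimal one. This leads to the following contributions.

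\begin{itemize}[leftmargin=*]
\item \textbf{A short proof.} One tail bound, used at two thresholds, yields all five terms of the regret bound. The complete argument is in Sections~\ref{sec:tail} and~\ref{sec:count}, and it invokes no result of \citet{shi}.

\item \textbf{The published constants.} Once the elimination phase of an optimal arm is properly defined, the published inequality holds for every horizon and schedule after a one-line change to the reports. The same proof covers the unchanged algorithm, at the cost of one application of Doob's inequality and a factor $e^{2(M-1)}$ on two terms, where $M$ is the number of clients. For the schedules of \citet{shi}, this factor can be dropped at large horizons.

\item \textbf{The need for corrections.} The published statement is false for the unchanged algorithm, and a factor exponential in $M$ is unavoidable. It is false for both versions if optimal arms are left out of the definition of the global elimination phase.
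\end{itemize}

\section{Problem Formulation}

\mypara{Clients and rewards.} There are $M$ clients, $K\ge2$ arms and $T\ge2$ time slots. Each client pulls one arm per slot. The rewards of arm $k$ at client $m$ are drawn from a fixed $1$-subgaussian distribution with mean $\mu_{k,m}$, so that $\Eb e^{\lambda(X-\mu_{k,m})}\le e^{\lambda^2/2}$ for all real $\lambda$. All draws are independent.

\mypara{Mixed model.} For $\alpha\in[0,1]$, put $\gamma=(1-\alpha)/M$ and $\beta=\alpha+\gamma$, so that $\beta+(M-1)\gamma=1$. The mixed mean of arm $k$ for client $m$ is
\[
\mu'_{k,m}=\beta\mu_{k,m}+\gamma\sum\nolimits_{n\ne m}\mu_{k,n}.
\]
Her optimal arm $k'_{*,m}$ is assumed unique, and is written $*$ when the client is clear. The gaps are $\Delta'_{k,m}=\mu'_{*,m}-\mu'_{k,m}$. The smallest positive gap is $\Delta'_{\min}$ and the largest is $\Delta'_{\max}$. Throughout, $\sum_{m,k}$ runs over $m\in[M]$ and $k\ne k'_{*,m}$.

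\mypara{Regret.} Let $N_{k,m}$ count the pulls of arm $k$ by client $m$, and $T_c$ the communication rounds, within the horizon. A round takes no time and costs each client $C\ge0$. The regret is
\[
R(T)=\Eb\Big[\sum\nolimits_{m,k}\Delta'_{k,m}N_{k,m}+CMT_c\Big].
\]

\section{\textsc{PF-UCB} Algorithm}

A schedule is a positive sequence $f(1),f(2),\dots$, which may depend on $T$. Write
\[
g_p=\lceil(1-\alpha)f(p)\rceil,\qquad \ell_p=\lceil\alpha Mf(p)\rceil,\qquad B_p=\sqrt{\frac{4\log T}{MF(p)}},
\]
where $F(p)=\sum_{q\le p}f(q)$. Similarly, let $G_p=\sum_{q\le p}g_q$ and $L_p=\sum_{q\le p}\ell_q$. Client $m$ keeps an active set $A_m(p)$, starting from $A_m(1)=[K]$. While $A(p)=\bigcup_mA_m(p)$ is nonempty, she carries out phase $p$ as follows.

\begin{enumerate}[leftmargin=*]
\item \emph{Global exploration.} She pulls each arm of $A(p)$ exactly $g_p$ times.
\item \emph{Local exploration.} She pulls each arm of $A_m(p)$ exactly $\ell_p$ times. Let $\bar\mu_{k,m}(p)$ be the average of all her exploration samples of arm $k$ so far. She sends the server a report $y_{k,m}(p)$, specified below, for each $k\in A(p)$.
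\item \emph{Exploitation.} She waits for the slowest client. Meanwhile she plays the arm she has committed to, if any, and otherwise an arm of $A_m(p)$ maximizing $\bar\mu'_{k,m}(p-1)$. The wait lasts at most $(K-|A_m(p)|)\ell_p$ slots, so there is none in phase~1. These rewards enter no estimate.
\item \emph{Elimination.} The server broadcasts the average report, from which she computes
\[
\bar\mu'_{k,m}(p)=\beta\bar\mu_{k,m}(p)+\gamma\sum\nolimits_{n\ne m}y_{k,n}(p),\qquad k\in A_m(p).
\]
She forms $A_m(p+1)$ by discarding each arm whose estimate is at least $2B_p$ below the largest. If a single arm remains, she commits to it and sets $A_m(p+1)=\emptyset$. A second communication round distributes $A(p+1)$.
\end{enumerate}
Once $A(p)$ is empty, all clients play their committed arms.

\mypara{Two ways to report.} The algorithm \textsc{PF-UCB} of \citet{shi} uses $y_{k,n}(p)=\bar\mu_{k,n}(p)$. We write \textsc{PF-UCB-G} for the version in which $y_{k,n}(p)$ averages only the $G_p$ global exploration samples. Nothing else differs. When $\alpha=1$ the reports have weight zero, and all terms involving them are omitted.

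\section{Regret Analysis}\label{sec:regret}

For $k\ne k'_{*,m}$, let $p'_{k,m}$ be the first phase with $MF(p)\ge64\log T/(\Delta'_{k,m})^2$, that is, with $4B_p\le\Delta'_{k,m}$. As in \citet{shi}, these phases are supposed to exist. Set
\begin{equation}\label{eq:conv}
p'_{*,m}=\max_{k\ne k'_{*,m}}p'_{k,m},\qquad p'_k=\max_{m\in[M]}p'_{k,m},\qquad p'_{\max}=\max_{k\in[K]}p'_k .
\end{equation}
The published statement contains the last two definitions but leaves $p'_{*,m}$ undefined. Proposition~\ref{prop:conv} shows that this value cannot be omitted from the maximum. With $P'_{k,m}(p)=\exp\{-(\Delta'_{k,m})^2MF(p-1)/4\}$, the published inequality is $R(T)\le U(T)$, where
\[
U(T)=\sum_{m,k}\Delta'_{k,m}\bigg[L_{p'_{k,m}}+G_{p'_k}+\sum_{p=1}^{p'_{k,m}}K\ell_pP'_{k,m}(p)\bigg]+2CMp'_{\max}+2(1+2C)M^2K .
\]

\begin{theorem}\label{thm:main}
Let $\kappa=1$ for \textsc{PF-UCB-G} and $\kappa=e^{2(M-1)}$ for \textsc{PF-UCB}. For every instance, horizon and schedule,
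\[
R(T)\le\sum_{m,k}\Delta'_{k,m}\bigg[L_{p'_{k,m}}+G_{p'_k}+\kappa\sum_{p=2}^{p'_{k,m}}K\ell_pP'_{k,m}(p)\bigg]+2CMp'_{\max}+\frac{\kappa(\Delta'_{\max}+2C)M^2K}{T^2}.
\]
\end{theorem}

The last step of the original proof charges at most $1$ per pull, and so tacitly assumes $\Delta'_{\max}\le1$. A much weaker condition suffices to recover $U(T)$.

\begin{corollary}\label{cor:main}
The inequality $R(T)\le U(T)$ holds
\begin{enumerate}[label=(\roman*)]
\item for \textsc{PF-UCB-G}, for every horizon and schedule, whenever $\Delta'_{\max}\le2T^2$;
\item for \textsc{PF-UCB}, for every fixed instance and all sufficiently large $T$, whenever $U(T)=T^{o(1)}$.
\end{enumerate}
\end{corollary}

Part (i) follows by comparing terms, and part (ii) is derived in Appendix~\ref{app:cor}. The four schedules of \citet{shi} are $f(p)=c$, $c\log T$, $2^p$ and $2^p\log T$, with $c$ constant. For each of them, $p'_{\max}$ and $F(p'_{\max})$ are $O(\log T)$ on a fixed instance. Thus $U(T)=O(\log T)$ for every $\alpha$, and part (ii) applies.

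\subsection{Estimation Error}\label{sec:tail}

For the analysis, let the algorithm run beyond slot $T$, so that every phase it starts is completed. For arms $k\ne l$ and $x>0$, define the event
\[
\Ec^m_{k,l}(p,x)=\big\{k,l\in A_m(p)\ \text{ and }\ \bar\mu'_{k,m}(p)-\bar\mu'_{l,m}(p)\ge\mu'_{k,m}-\mu'_{l,m}+x\big\}.
\]

\begin{lemma}\label{lem:tail}
It holds that $\Pb\big(\Ec^m_{k,l}(p,x)\big)\le\kappa\exp\{-MF(p)x^2/4\}$.
\end{lemma}

\begin{proof}
For each arm and client, draw in advance two independent reward sequences, one for global and one for local exploration. Let $Z_{k,n}(j)$ be the centered average of the first $G_p$ global and the first $j$ local rewards of arm $k$ at client $n$. An arm $k\in A_m(p)$ has been active for client $m$ in every phase so far. Hence
\[
\bar\mu'_{k,m}(p)-\mu'_{k,m}=\beta Z_{k,m}(L_p)+\gamma\sum\nolimits_{n\ne m}Z_{k,n}(j_{k,n}),
\]
where $j_{k,n}\in\{0,\dots,L_p\}$ counts the local samples in the report $y_{k,n}(p)$. If $k\notin A_m(p)$, put $j_{k,n}=0$. Let $W$ be the right side for $k$ minus the right side for $l$. It suffices to show that
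\begin{equation}\label{eq:mgf}
\Eb e^{\lambda W}\le\kappa\, e^{\lambda^2/(MF(p))},
\end{equation}
because Markov's inequality with $\lambda=MF(p)x/2$ then gives the lemma.

For \textsc{PF-UCB-G}, all the indices $j$ are zero, so $W$ is a sum of $2M$ independent subgaussian terms. Since $G_p+L_p\ge\beta MF(p)$ and $G_p\ge\gamma MF(p)$,
\[
\log\Eb e^{\lambda W}\le\lambda^2\Big(\frac{\beta^2}{G_p+L_p}+\frac{(M-1)\gamma^2}{G_p}\Big)\le\lambda^2\,\frac{\beta+(M-1)\gamma}{MF(p)}=\frac{\lambda^2}{MF(p)} .
\]

For \textsc{PF-UCB}, bound each of the $2(M-1)$ factors $e^{\pm\lambda\gamma Z(j)}$ of $e^{\lambda W}$ by its maximum over $0\le j\le L_p$. All factors are then independent. Averages of an i.i.d.\ sequence form a martingale when read in order of decreasing sample size \citep[Section~4.7]{durrett}. So for real $s$ and $r>1$, the variables $Y_j=e^{sZ(j)/r}$, $j=L_p,\dots,0$, form a nonnegative submartingale. Doob's inequality \citep[Theorem~4.4.4]{durrett} states that $\Eb\max_jY_j^r\le(\frac r{r-1})^r\,\Eb Y_0^r$. Letting $r\to\infty$ gives $\Eb\max_je^{sZ(j)}\le e\,\Eb e^{sZ(0)}$. The previous bound is therefore multiplied by at most $e^{2(M-1)}$, which proves \eqref{eq:mgf}.
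\end{proof}

\subsection{Number of Pulls}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only phases $p\le T$ can start within the horizon, and we consider only these. Let $\Hc$ be the event that no $\Ec^m_{k,*}(p,2B_p)$ occurs, for any $m$, $k\ne *$ and $p\le T$. By Lemma~\ref{lem:tail}, each has probability at most $\kappa T^{-4}$, so $\Pb(\Hc^c)\le\kappa MKT^{-3}$. No run costs more than $(\Delta'_{\max}+2C)MT$. Thus $\Hc^c$ contributes at most the last term of the theorem.

On $\Hc$, whenever $*$ and another arm $k$ both lie in $A_m(p)$,
\[
\bar\mu'_{k,m}(p)-\bar\mu'_{*,m}(p)<2B_p-\Delta'_{k,m}.
\]
The right side is always below $2B_p$, so client $m$ never discards $*$. It is at most $-2B_p$ at $p=p'_{k,m}$, so she discards $k$ by that phase. She therefore commits to $*$ by phase $p'_{*,m}$. It follows that every arm $k$ is absent from $A_m(p)$ for $p>p'_{k,m}$ and from $A(p)$ for $p>p'_k$. In particular, $T_c\le2p'_{\max}$.

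Still on $\Hc$, she exploits $k\ne*$ in phase $p$ only if $2\le p\le p'_{k,m}$ and $\bar\mu'_{k,m}(p-1)\ge\bar\mu'_{*,m}(p-1)$ with both arms active. Adding the local, global and exploitation pulls gives
\begin{equation}\label{eq:count}
N_{k,m}\mathbf 1_{\Hc}\le L_{p'_{k,m}}+G_{p'_k}+\sum_{p=2}^{p'_{k,m}}K\ell_p\,\mathbf 1\big\{\Ec^m_{k,*}(p-1,\Delta'_{k,m})\big\}.
\end{equation}
By Lemma~\ref{lem:tail}, the last indicator has mean at most $\kappa P'_{k,m}(p)$. Take expectations in \eqref{eq:count}, multiply by $\Delta'_{k,m}$, and sum. Adding $2CMp'_{\max}$ and the contribution of $\Hc^c$ proves the theorem.
\end{proof}

\section{Discussions}

Theorem~\ref{thm:main} departs from the published statement through the factor $\kappa$ and the convention \eqref{eq:conv}. The two propositions below show that both departures are forced. They are proved in Appendix~\ref{app:counter} and play no role in the upper bound.

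First, the number of samples behind a \textsc{PF-UCB} report depends on when the client stopped exploring that arm locally, and hence on the samples themselves. Lemma~1 of \citet{shi} treats the report as a centered subgaussian variable. Its passage to a system without elimination does not justify this, because the reports in that system are different. In fact the reports can all be biased in the same direction, and averaging them reduces the noise but not the bias.

\begin{proposition}\label{prop:bias}
Fix $C\ge0$, $K=2$, $\alpha=1/2$ and $f(p)=2^p$. There are instances with unit-variance Gaussian rewards, means in $[0,1]$, $M\to\infty$ and $T=\lceil e^{M/5000}\rceil$ on which $U(T)=O(\log^3T)$, while \textsc{PF-UCB} has regret $\Omega(T/\sqrt{\log T})$.
\end{proposition}

Thus $R(T)\le U(T)$ fails for \textsc{PF-UCB} in general, and its factor $\kappa$ in Theorem~\ref{thm:main} cannot be replaced by $e^{o(M)}$.

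Second, Lemma~3 and Corollary~2 of \citet{shi} take the maximum defining $p'_k$ only over clients for whom $k$ is suboptimal. But a client also keeps her optimal arm active until she commits. During that time everyone must explore it, including clients for whom it is poor.

\begin{proposition}\label{prop:conv}
If $p'_k$ is replaced by $\max\{p'_{k,m}:k'_{*,m}\ne k\}$, then $R(T)\le U(T)$ fails for both algorithms, for all large $T$, on a fixed instance with $M=K=2$, means in $[0,1]$ and $f(p)=2^p\log T$.
\end{proposition}

\section{Related Works}

\mypara{Differences to the original analysis.} The model, the algorithm and the form of the bound are due to \citet{shi}, whose proof is the only earlier one of this bound that we know. The variance calculation in our Lemma~\ref{lem:tail} comes from their Lemma~1, and \textsc{PF-UCB-G} is the version for which that calculation is valid. Their Lemma~4 already compares two arms to bound the exploitation loss. Our simplification is to let this comparison control elimination too. This removes the confidence intervals for single arms and the auxiliary system, and \eqref{eq:count} avoids conditioning on the good event. Their lower bound is a separate result and is not treated here.

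\mypara{Standard tools.} Counting pulls up to an elimination phase is classical \citep{evendar,auer}. Rewards drawn in advance and tail bounds for a difference of two means are textbook devices \citep[Chapters~4 and~6]{lattimore}. Reverse martingales are an established way to handle random sample sizes; see \citet{manole}. The bias of adaptively stopped or sampled means is studied by \citet{starr}, \citet{nie} and \citet{shin}. Proposition~\ref{prop:bias} is an instance of that effect accumulating across clients.

\mypara{Recent advances.} \citet{reda} extend the model to general mixing weights, and \citet{shidani} obtain order-optimal regret there with a different algorithm. Both assign the optimal arm the gap of the second-best arm, which amounts to the convention \eqref{eq:conv}. Both handle random sample sizes with confidence thresholds that grow with $M$, based on \citet{kaufmann}. Those results concern other algorithms and do not give the bound studied here. We are not aware of an earlier record of either counterexample.

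\section{Conclusions}

The regret bound of \citet{shi} follows from a one-sided comparison of two arms and a single count of pulls. With optimal arms included in the elimination phases, it holds with the published constants when the reports have deterministic sample sizes. The original reports retain $O(\log T)$ regret on each fixed instance, but a bound of the same form for all horizons needs a factor exponential in the number of clients.

\appendix

\section{Proof of Corollary~\ref{cor:main}(ii)}\label{app:cor}

The instance, including $M$, $K$, $\alpha$ and $C$, is fixed, so the contribution of $\Hc^c$ tends to zero. It suffices to show that the expected exploitation loss on $\Hc$ also tends to zero, since the last term of $U(T)$ then absorbs both. There is no waiting if $\alpha=0$. If $\alpha>0$, then
\[
p'_{\max}\le L_{p'_{\max}}\le U(T)/\Delta'_{\min}=T^{o(1)}.
\]
Consider the probability that $\Hc$ holds and client $m$ exploits $k\ne*$ in a given phase $2\le p\le p'_{k,m}$.

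If $B_{p-1}<\Delta'_{\max}$, this probability is at most $\kappa P'_{k,m}(p)\le\kappa T^{-(\Delta'_{\min}/\Delta'_{\max})^2}$.

Suppose instead that $B_{p-1}\ge\Delta'_{\max}$. The client waits only if she discarded an arm in some phase $q<p$. As $2B_q\ge\Delta'_{\max}+B_q$, this requires $\Ec^m_{i,j}(q,B_q)$ for some arms $i\ne j$. By Lemma~\ref{lem:tail}, the probability is at most $\kappa K^2p'_{\max}/T$.

In both cases the probability is $O(T^{-c})$ for a constant $c>0$. The expected exploitation loss on $\Hc$ is thus $O(L_{p'_{\max}}T^{-c})=o(1)$. \qed

\section{Proofs for the Counterexamples}\label{app:counter}

Both examples have $K=2$ and $\alpha=1/2$. Any prescribed differences $d_n=\mu'_{1,n}-\mu'_{2,n}$ are realized by
\[
\mu_{2,n}=\frac12,\qquad\mu_{1,n}=\frac12+2d_n-\frac1M\sum\nolimits_id_i .
\]
For the choices below, these means lie in $[0,1]$.

\subsection{Proof of Proposition~\ref{prop:bias}}

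\mypara{The instance.} Let $M=2^q-1$ with $q\to\infty$, and put $\theta=\sqrt{8\log T/M}$, so that $\theta\to0.04$. Take
\[
d_1=-\frac{\theta}{2\sqrt M},\qquad d_n=\theta\quad(n\ge2).
\]
Client~1 prefers arm~2, and we show that she commits to arm~1 with probability tending to one.

Here $G_p=2^p-1$, $L_p=MG_p$, $F(p)=2G_p$ and $2B_p=\theta/\sqrt{G_p}$. The condition $4B_p\le|d_1|$ reads $G_p\ge16M$. Hence $p'_{\max}\le q+4$ and $U(T)=O(M^3)=O(\log^3T)$.

Let $e_n(p)$ be the error of $\bar\mu_{1,n}(p)-\bar\mu_{2,n}(p)$, and let $\bar e(p)$ be its average over $n$. Client $n$ estimates $d_n$ by
\[
D_n(p)=d_n+\tfrac12\big(e_n(p)+\bar e(p)\big).
\]
If still undecided, she commits to arm~1 when $\sqrt{G_p}\,D_n(p)\ge\theta$, and to arm~2 when $\sqrt{G_p}\,D_n(p)\le-\theta$. Below, $o_P(1)$ denotes convergence to zero in probability.

\mypara{The first two phases.} The errors $e_n(1)$ are independent $\mathcal N(0,2/(M+1))$ variables. Define
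\[
S=\{n\ge2:e_n(1)+\bar e(1)\ge0\},\qquad S'=\{2,\dots,M\}\setminus S .
\]
For $2\le p\le q$, we compute $e_n(p)$ from the reward sequences drawn in advance, using $G_p$ global samples per arm. We use $L_1=M$ local samples for $n\in S$, $L_2=3M$ for $n\in S'$, and $L_p$ for $n=1$. We check shortly that these are the actual sample sizes. They are determined by phase~1, so conditionally on that phase,
\[
e_n(p)=w_n(p)e_n(1)+\xi_n(p).
\]
Here $w_n(p)\le1$ is $M+1$ divided by the sample size. The $\xi_n(p)$ are centered Gaussians of variance at most $2/M$, independent over $n$.

Gaussian tails and a union bound give $\max_n|e_n(p)|=o_P(1)$ for $p=1,2$. So, with probability tending to one, exactly the clients in $S$ commit in phase~1. Those in $S'$ then commit in phase~2, because $\sqrt3\,\theta>\theta$. On this event, the sample sizes above are the actual ones for as long as client~1 is undecided.

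\mypara{The bias.} A standard normal variable has expected positive part $1/\sqrt{2\pi}$. The law of large numbers therefore gives $M^{-1/2}\sum_{n\ge2}\max\{e_n(1),0\}=\pi^{-1/2}+o_P(1)$. Moving the threshold from $0$ to $-\bar e(1)$ changes the sum by at most $M|\bar e(1)|$, whose second moment is at most $2$. The negative parts behave in the same way. Thus
\[
\frac1{\sqrt M}\sum_{n\in S}e_n(1)=\frac1{\sqrt\pi}+o_P(1),\qquad\frac1{\sqrt M}\sum_{n\in S'}e_n(1)=-\frac1{\sqrt\pi}+o_P(1).
\]
The centered variables $M^{-1/2}\sum_n\xi_n(p)$ and $\sqrt{G_p}\,e_1(p)$ have variance at most $2/M$. Since $q=O(\log M)$, Chebyshev's inequality shows that they are $o_P(1)$ uniformly in $2\le p\le q$. In that range $G_p\le M$, and so, uniformly,
\begin{gather*}
\sqrt M\,\bar e(p)=b_p+o_P(1),\qquad b_p=\frac1{\sqrt\pi}\Big(\frac{M+1}{M+G_p}-\frac{M+1}{3M+G_p}\Big)\ge0,\\
\sqrt{G_p}\,D_1(p)=\sqrt{\frac{G_p}{M}}\cdot\frac{b_p-\theta}{2}+o_P(1).
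\end{gather*}

\mypara{The wrong commitment.} The last expression is at least $-\theta/2+o_P(1)$. With probability tending to one, client~1 therefore does not commit to arm~2 by phase $q$. At $p=q$ we have $G_q=M$, and the expression converges in probability to
\[
\frac12\Big(\frac1{4\sqrt\pi}-0.04\Big)>0.05>\lim\theta .
\]
Hence she commits to arm~1 by phase $q$, with probability tending to one. All exploration has then ended, after at most $2(G_q+L_q)=2M(M+1)$ slots. She loses $|d_1|$ in every remaining slot, so
\[
R(T)\ge(1-o(1))\frac{\theta T}{2\sqrt M}=\Omega\big(T/\sqrt{\log T}\big). \tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:conv}}

Take deterministic rewards with $d_1=\varepsilon\in(0,1/4)$ and $d_2=-1/4$. The two algorithms then coincide. Client~1 keeps both arms until the end of the first phase with $2B_p\le\varepsilon$, at which point $G_p\ge F(p)/2\ge4\varepsilon^{-2}\log T$. For large $T$ this phase ends within the horizon. Client~2 pays $1/4$ for each of her $G_p$ global pulls of arm~1. Hence $R(T)\ge\varepsilon^{-2}\log T$.

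Each arm is suboptimal for exactly one client, so the altered definition gives $p'_k=p'_{k,m}$ in every summand of $U(T)$. Also $F(p'_{k,m})=O(\log T/(\Delta'_{k,m})^2)$, the phases $p'_{k,m}$ do not depend on $T$, and $KP'_{k,m}(p)\le2$. Therefore $U(T)\le c\,\varepsilon^{-1}\log T$ for large $T$, with $c$ an absolute constant. Choosing $\varepsilon<1/c$ gives $R(T)>U(T)$. \qed

\end{document}
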